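# Five Signs at a Time: Kernels with Bounded Efficiency Loss for Streaming Elliptical Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming elliptical component analysis converts pairs of observations into spatial signs and averages their outer products. It needs no moments, but its eigenvector variance can exceed that of Gaussian PCA by an unbounded factor. We ask how many consecutive signs an orthogonally equivariant, square-integrable kernel must examine to keep this factor bounded over all positive definite scatter matrices and all pairs of distinct eigenvalues. In every dimension $p\ge6$, the answer is five. For windows of $m\ge5$ signs and $p\ge m+2$, the best worst-case asymptotic efficiency per sign lies between $1-C\log^2m/m$ and $1-2/(m-2)$. The lower bounds on efficiency are achieved by an explicit rank-one kernel, which gives a one-pass algorithm for $k$ components with $O(p(k+m))$ memory.

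## 1. Introduction

Elliptical component analysis (ECA) estimates principal components from the multivariate Kendall's tau matrix (Marden, 1999; Han & Liu, 2018). The usual estimator visits every pair of observations. Yang & Xu (2015) made it a streaming method by keeping only disjoint consecutive pairs. Each pair gives a unit vector, or *sign*, and the outer products of the signs are passed to a block power method. Pham et al. (2026) pass the same signs to an averaged Oja iteration.

Both methods work with a spatial sign covariance matrix. Magyar & Tyler (2014) showed that the efficiency of its eigenvectors tends to zero when one or two eigenvalues dominate. The estimator of Tyler (1987) uses the same signs and has efficiency $p/(p+2)$ at every spectrum. However, it solves a $p\times p$ fixed-point equation involving the whole sample.

A streaming algorithm can afford to remember a few signs, so it could average a function of $m$ consecutive signs. *Does any fixed $m$, independent of the dimension and the spectrum, prevent the loss? If so, what is the smallest?*

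We show that for $p\ge6$ every equivariant kernel on four signs fails, even one tuned to the eigenvalues. Five signs suffice: divide the newest sign by the geometric mean of its distances to the spans of its $0,1,2,3,4$ predecessors. With longer windows, and $p\ge m$, the same construction has efficiency close to one uniformly over scatter matrices.

The threshold has a simple explanation. If $q$ coordinates dominate the Euclidean norm, normalization weights a Gaussian sample by about $1/\chi_q^2$. This weight has finite variance exactly when $q\ge5$. A window of $m$ signs cannot see past $m$ dominant coordinates, while the successive distances always draw on at least $m$ coordinates.

**Related ideas.** Subspaces spanned by data points are a classical substitute for a scatter estimate in multivariate sign and rank tests (Randles, 1989; Oja & Paindaveine, 2005). Comparing the distance to a random span with a tail sum of eigenvalues is familiar from randomized low-rank approximation (Halko et al., 2011). We also write the logarithm of a norm as an average of logarithms of linear forms, as in Kalton et al. (2007). Our algorithm combines the block power method (Mitliagkas et al., 2013) with iterate averaging (Polyak & Juditsky, 1992; Pham et al., 2026). The contributions here are the kernel, its uniform analysis and the matching threshold.

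## 2. Problem Setting

The observations are independent copies of $x=\mu+\xi\Sigma^{1/2}\omega$. Here $\omega$ is uniform on the unit sphere of $\mathbb R^p$, and $\xi>0$ is an arbitrary random variable independent of $\omega$. Throughout, $\Sigma$ is positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and eigenvectors $u_1,\dots,u_p$. The signs are
$$s_a=\frac{x_{2a-1}-x_{2a}}{\|x_{2a-1}-x_{2a}\|_2},\qquad a=1,\dots,n.$$
If $\mu$ is known, one may use $(x_a-\mu)/\|x_a-\mu\|_2$ instead. In both cases the signs are independent and distributed as the direction of a $\mathcal N(0,\Sigma)$ vector.

A *kernel of order $m$* is a measurable map $\Psi$ from $m$ unit vectors to symmetric matrices. We require it to be square integrable under every $\Sigma$ and to satisfy
$$\Psi(Os_1,\dots,Os_m)=O\,\Psi(s_1,\dots,s_m)\,O^\top\quad\text{for all orthogonal }O.$$
Given an integer stride $\sigma\ge1$, let $\hat K$ be the average of $\Psi(s_a,s_{a-1},\dots,s_{a-m+1})$ over $a=m,m+\sigma,\dots$ up to $n$. The estimator of Yang & Xu (2015) has $m=\sigma=1$ and $\Psi(s)=ss^\top$.

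Reflecting in each $u_i$ shows that $K\triangleq\mathbb E\Psi$ satisfies $Ku_i=\kappa_iu_i$ for some numbers $\kappa_i$. To first order, the $i$th eigenvector of $\hat K$ tilts toward $u_j$ by $u_i^\top\hat Ku_j/(\kappa_i-\kappa_j)$. For PCA on $n$ Gaussian samples, this tilt has asymptotic variance $\lambda_i\lambda_j/(n(\lambda_i-\lambda_j)^2)$ (Anderson, 1963). For $\lambda_i>\lambda_j$ we therefore define the *efficiency*
$$e_{ij}\triangleq\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\cdot\frac{(\kappa_i-\kappa_j)^2}{\lim_n n\,\mathbb E(u_i^\top\hat Ku_j)^2},$$
and set $e_{ij}=0$ if $\kappa_i\le\kappa_j$. Efficiency is counted per sign, so pairing halves it per observation.

## 3. Algorithm

For $p\ge m$, define
$$z_a\triangleq s_a\prod_{t=1}^{m-1}\operatorname{dist}\big(s_a,\operatorname{span}(s_{a-1},\dots,s_{a-t})\big)^{-1/m}.$$
The distances are almost surely positive, and we set $z_a=0$ otherwise. The *residual kernel* of order $m$ is $\Psi=z_az_a^\top$, always used with stride one. The loss we study arises before the row truncation of Yang & Xu (2015), so we omit that step and assume no sparsity.

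**Algorithm 1.** Set $B=\lceil n^{2/3}\rceil$, $T=\lfloor(n-m+1)/B\rfloor$ and $T_0=\lceil\log^2n\rceil$.

1. Draw a uniformly random $p\times k$ matrix $Q_0$ with orthonormal columns.
2. For $\tau=0,\dots,T-1$, accumulate $B^{-1}\sum_a z_a(z_a^\top Q_\tau)$ over the next $B$ values of $a\ge m$. Let $Q_{\tau+1}$ be its Q-factor.
3. Return the Q-factor $\hat Q$ of $\sum_{\tau=T_0}^{T-1}Q_\tau(Q_\tau^\top Q_{T_0})$, accumulated along the way.

The algorithm makes one pass, stores $O(p(k+m))$ numbers, and forms each $z_a$ in $O(pm^2)$ operations.

## 4. Performance Guarantees

Below, $c$ and $C$ are positive universal constants that may change between occurrences. A subscript indicates dependence on that parameter only.

**Theorem 1.** *Let $m\ge1$, $q=\max\{m,4\}$ and $p\ge q+2$. Let $\Sigma_\epsilon=\operatorname{diag}(1,\dots,1,2\epsilon,\epsilon,\dots,\epsilon)$, with $q$ ones. Then*
$$\limsup_{\epsilon\to0}\ \sup_{\Psi,\sigma}\ e_{q+1,q+2}\le\frac{q-4}{q-2},$$
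*where the efficiency is evaluated at $\Sigma_\epsilon$ and the supremum is over all kernels of order $m$ and all strides.*

**Theorem 2.** *Let $p\ge m\ge5$ and let $\Psi$ be the residual kernel. For every $\Sigma$ there is $\bar w>0$ such that, for all $i\le j$,*
$$\kappa_i-\kappa_j\ge\frac{\bar w}{15m}(\lambda_i-\lambda_j),\qquad \mathbb E(u_i^\top\Psi u_j)^2\le C_m\bar w^2\lambda_i\lambda_j.$$
*In particular, $e_{ij}\ge c_m>0$ whenever $\lambda_i>\lambda_j$.*

**Theorem 3.** *Let $p\ge m\ge5$. For every $\Sigma$ and all $\lambda_i>\lambda_j$, the residual kernel has $e_{ij}\ge1-C\log^2m/m$.*

**Corollary 1.** *Let $p\ge\max\{m,4\}+2$, and let $e^*=\sup_{\Psi,\sigma}\inf_{\Sigma,\,\lambda_i>\lambda_j}e_{ij}$ over kernels of order $m$. Then $e^*=0$ for $m\le4$. For $m\ge5$,*
$$\max\Big\{c,\ 1-\frac{C\log^2m}{m}\Big\}\le e^*\le1-\frac2{m-2}.$$

*Proof.* Theorem 1 gives the upper bounds. Theorem 3 gives $e^*\ge1/2$ for all but finitely many $m$, and Theorem 2 covers the remaining $m\ge5$. □

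**Theorem 4.** *Fix $p\ge m\ge5$ and $\Sigma$ with $\lambda_k>\lambda_{k+1}$. As $n\to\infty$, the variables $\sqrt n\,u_j^\top\hat Q\hat Q^\top u_i$, $i\le k<j$, from Algorithm 1 converge jointly to independent centered normals with variances*
$$\frac1{e_{ij}}\cdot\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.$$

**Remarks.** Theorem 1 concerns averages over windows, and its example separates the leading $q+1$ components from the rest. It does not exclude shorter windows when only fewer components are wanted. Our proof gives a very small $c_5$, which we have not optimized. The residual kernel is unbounded: its law does not depend on $\xi$, but we claim no protection against contamination.

## 5. Preliminaries

By equivariance we take $\Sigma$ diagonal. We realize the signs as $s_a=y_a/\|y_a\|_2$, where $y_a=\Sigma^{1/2}g_a$ and the $g_a\sim\mathcal N(0,I_p)$, $a\in\mathbb Z$, are independent. The letter $Z$ denotes a standard normal variable.

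**Theorem A-1.** *(Geometric Brascamp–Lieb inequality, (Ball, 1989)) Let $g\sim\mathcal N(0,I_p)$. Suppose finitely many unit vectors $\omega_l$ and weights $c_l>0$ satisfy $\sum_lc_l\omega_l\omega_l^\top\preceq I$. Then, for measurable $f_l\ge0$,*
$$\mathbb E\prod_lf_l(\omega_l^\top g)^{c_l}\le\prod_l\big(\mathbb Ef_l(Z)\big)^{c_l}.$$

This form follows from the usual one by completing the sum to $I$ with functions $f_l=1$, and multiplying every $f_l$ by the normal density.

**Theorem A-2.** *((Burkholder, 1973)) If $r\ge2$ and $M_1,\dots,M_m$ are martingale differences, then $\|\sum_tM_t\|_{L^r}\le C_r\sqrt m\max_t\|M_t\|_{L^r}$.*

**Lemma A-1.** *(Recursive residuals, (Brown et al., 1975)) Let $g\in\mathbb R^p$, and let $H_l$ consist of the first $l$ rows of a $p\times t$ matrix whose first $t$ rows are linearly independent. Put $\rho_l=\min_\zeta\|(g_1,\dots,g_l)^\top-H_l\zeta\|_2^2$. Then $\rho_l=0$ for $l\le t$, and*
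$$\rho_l-\rho_{l-1}=\beta_l(g_l-\hat g_l)^2\quad\text{for }l>t.$$
*Here $\hat g_l$ is the least squares prediction from the first $l-1$ rows, and $\beta_l$ is the squared distance from the last coordinate vector of $\mathbb R^l$ to the range of $H_l$.*

**Lemma A-2.** *Let $\lambda_i>\lambda_j$ and $S_n=\sum_{a=1}^ng_{a,i}g_{a,j}$. For every kernel and stride,*
$$\mathbb E[\hat K_{ij}S_n]=\sqrt{\lambda_i\lambda_j}\,\frac{\kappa_i-\kappa_j}{\lambda_i-\lambda_j}.$$
*If $\kappa_i>\kappa_j$, then $e_{ij}$ is the limit of the squared correlation between $\hat K_{ij}$ and $S_n$.*

*Proof.* Rotate $\Sigma$ by an angle $\theta$ in the $(i,j)$ plane. By equivariance, the mean of $\hat K_{ij}$ becomes $(\kappa_i-\kappa_j)\sin\theta\cos\theta$. The likelihood ratio of $y_1,\dots,y_n$ is differentiable in $L^2$ at $\theta=0$, with derivative $(\lambda_i-\lambda_j)S_n/\sqrt{\lambda_i\lambda_j}$. Differentiating the mean gives the identity. The second claim follows because both variables are centered and $\mathbb ES_n^2=n$. □

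Let $\ell(t)=\log t^2-\mathbb E\log Z^2$. For a probability measure $\nu$ on the unit sphere, define
$$\Phi_\nu(g)=\int\ell(\omega^\top g)\,d\nu(\omega),\qquad N_\nu=\int\omega\omega^\top d\nu(\omega).$$
For a nonzero $A\succeq0$, let $\nu(A)$ be the law of the direction of a $\mathcal N(0,A)$ vector. Thus $N_{\nu(A)}$ is the Kendall's tau matrix of the scatter $A$.

**Lemma A-3.** *Let $g\sim\mathcal N(0,I_p)$. Then:*

*(a) $\log g^\top Ag-\mathbb E\log g^\top Ag=\Phi_{\nu(A)}(g)$ almost surely.*

*(b) $\mathbb E\Phi_\nu=0$ and $\mathbb E[gg^\top\Phi_\nu]=2N_\nu$.*

*(c) $\mathbb E[(1+g_i^4)\Phi_\nu^2]\le C\big(\|N_\nu\|_F^2+(N_\nu)_{ii}\big)$.*

*(d) $\|\Phi_\nu\|_{L^r}\le C_r\|N_\nu\|_2^{1/2}\le C_r$ for $r\ge1$.*

*Proof.* (a) Let $y\sim\mathcal N(0,A)$ be independent of $g$. Then $\mathbb E_y\log(y^\top g)^2=\log g^\top Ag+\mathbb E\log Z^2$. Split $y$ into its length and direction, and use $\mathbb E\log\|y\|_2^2=\mathbb E\log g^\top Ag$.

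(b) This follows from $\mathbb E\ell(Z)=0$ and $\mathbb E[Z^2\ell(Z)]=\mathbb E\log\chi_3^2-\mathbb E\log\chi_1^2=2$.

(c) Fix unit vectors $\omega,\omega'$. Put $\varrho=\omega^\top\omega'$ and $Y=\ell(\omega^\top g)\ell(\omega'^\top g)$. Since $\ell$ is even and centered, its Hermite expansion gives $|\mathbb EY|\le C\varrho^2$. Let $\Pi$ project onto $\operatorname{span}(\omega,\omega')$, and put $z=(\Pi g)_i\sim\mathcal N(0,\Pi_{ii})$. We have
$$\mathbb E[g_i^4\mid\Pi g]=3(1-\Pi_{ii})^2+6(1-\Pi_{ii})z^2+z^4.$$
Hölder's inequality now gives $|\mathbb E(1+g_i^4)Y|\le C(\varrho^2+\Pi_{ii})$. If $|\varrho|\le1/2$, then $\Pi_{ii}\le2(\omega_i^2+\omega_i'^2)$. Otherwise $\Pi_{ii}\le1\le4\varrho^2$. Integrate over $\nu\otimes\nu$.

(d) Put $\delta=\|N_\nu\|_2\le1$. For finitely supported $\nu$, Theorem A-1 with weights $\nu(\{\omega_l\})/\delta$ gives
$$\mathbb Ee^{\theta\Phi_\nu}\le\big(\mathbb Ee^{\theta\delta\ell(Z)}\big)^{1/\delta}\le e^{C\theta^2\delta}\qquad\text{for }|\theta|\delta\le1/4.$$
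Taking $\theta=\pm1/(4\sqrt\delta)$ yields $\mathbb E\exp(|\Phi_\nu|/(4\sqrt\delta))\le C$. For general $\nu$, apply this to empirical measures of samples from $\nu$, and use the strong law and Fatou's lemma. □

## 6. Proofs in Section 4

### 6.1. Limits of Short Windows

In this subsection $\Sigma=\Sigma_\epsilon$, $i=q+1$ and $j=q+2$. A *window* is a set of $m$ consecutive indices. Write $g_a=(v_a,h_a)$ with $v_a\in\mathbb R^q$, so that $g_{a,i}$ and $g_{a,j}$ are entries of $h_a$.

#### 6.1.1. Proof of Theorem 1

**Lemma A-4.** *On linearly independent signs, every kernel has $\Psi_{ij}=\sum_{b,b'}W_{bb'}s_{b,i}s_{b',j}$, where $W$ depends only on the Gram matrix of the signs.*

*Proof.* Let $V$ be the $p\times m$ matrix of the signs. Every orthogonal map fixing the columns of $V$ commutes with $\Psi$. Hence $\Psi$ preserves the range of $V$ and acts as a scalar $\psi$ on its complement. It follows that $\Psi=VWV^\top+\psi I$ for a unique $W$. By equivariance, $W$ is unchanged when $V$ is replaced by $OV$, so it depends only on $V^\top V$. □

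**Lemma A-5.** *For each $M>1$ and all sufficiently small $\epsilon$, there is a stationary sequence $\eta_a$ of bounded functions of $(g_b)_{|b-a|<m}$ with the following properties.*

*(a) $\mathbb E\eta_a=0$, and $\mathbb E[\eta_a\Psi_{ij}]=0$ for every kernel of order $m$ evaluated on any window.*

*(b) As $\epsilon\to0$ and then $M\to\infty$, the variable $g_{a,i}g_{a,j}-\eta_a$ converges in $L^2$ to $(q-4)g_{a,i}g_{a,j}/\|v_a\|_2^2$.*

*Proof.* Let $J=\{b:|b-a|<m\}$ and $H=(h_b)_{b\in J}$. Let $\Gamma$ be the array of inner products $y_b^\top y_{b'}$ with $b,b'\in J$ and $|b-b'|<m$. Then
$$\Gamma=\Gamma^0+\epsilon\Delta(H),$$
where $\Gamma^0$ is the corresponding array for the $v_b$, and $\Delta(H)_{bb'}$ is bilinear in $h_b,h_{b'}$.

Let $\mathcal O$ be the open set of such arrays whose consecutive $m\times m$ diagonal blocks are positive definite. We claim that $\Gamma^0$ has a continuous positive density $f$ on $\mathcal O$. To see this, reveal the $v_b$ in order. The vector $\gamma$ of inner products of $v_b$ with its $t\le m-1$ predecessors in the band is $\mathcal N(0,\Gamma')$, where $\Gamma'$ is their Gram matrix. Independently, $\|v_b\|_2^2-\gamma^\top\Gamma'^{-1}\gamma\sim\chi^2_{q-t}$. Since $q>t$, multiplying these conditional densities proves the claim.

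Write $\mathbb E_0$ for expectation when $(\Gamma,H)$ is given the law of $(\Gamma^0,H)$. Put $D_b=\Gamma_{bb}^{1/2}$ and $G_{bb'}=\Gamma_{bb'}/(D_bD_{b'})$. Under $\mathbb E_0$, the array $G$, the matrix $H$ and all the $D_b$ are independent, and $D_b^2\sim\chi_q^2$.

Let $\mathcal A$ be the event that:

- all $D_b$ lie in $[1/M,M]$;
- all entries of $H$ lie in $[-M,M]$;
- all consecutive $m\times m$ diagonal blocks of $G$ are at least $I/M$.

With $\mathbf 1_M$ the indicator of $1/M\le D_a\le M$, define
$$\beta_M=\frac{\mathbb E_0[D_a^{-2}\mathbf 1_M]}{\mathbb E_0[D_a^{-4}\mathbf 1_M]},\qquad \eta^0=g_{a,i}g_{a,j}\Big(1-\frac{\beta_M}{D_a^2}\Big)\mathbf 1_{\mathcal A},\qquad \eta_a=\eta^0\,\frac{f(\Gamma)}{f(\Gamma-\epsilon\Delta(H))}.$$
On $\mathcal A$, the array $\Gamma$ lies in a compact subset of $\mathcal O$ and $H$ is bounded. So the density ratio is defined there for small $\epsilon$ and tends to one uniformly. By construction,
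$$\mathbb E[\eta_a\varphi(\Gamma,H)]=\mathbb E_0[\eta^0\varphi(\Gamma,H)]\tag{A-1}$$
whenever $\varphi(\Gamma,H)$ is integrable.

Suppose that the window contains $a$, and hence lies in $J$. By Lemma A-4,
$$\Psi_{ij}=\sqrt{\lambda_i\lambda_j}\sum_{b,b'}W_{bb'}(G)\frac{g_{b,i}g_{b',j}}{D_bD_{b'}}.$$
Apply (A-1) and condition on $G$. Terms other than $b=b'=a$ vanish by changing the sign of $g_{a,i}$ or $g_{a,j}$. The remaining term vanishes by the choice of $\beta_M$.

Now suppose that the window omits $a$. It meets $J$ in a possibly empty interval $J'$ of fewer than $m$ indices. The conditional mean of $\Psi_{ij}$ given $(g_b)_{b\in J}$ depends only on $(v_b,h_b)_{b\in J'}$, and it is invariant under a common orthogonal transformation of these $v_b$. It is therefore a function of $\Gamma$ and $(h_b)_{b\in J'}$. Since $\eta^0$ is odd in $g_{a,i}$, the right side of (A-1) vanishes. The same holds for $\varphi=1$, which proves (a).

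As $\epsilon\to0$, bounded convergence gives $\eta_a\to\eta^0(\Gamma^0,H)$ in $L^2$. Moreover,
$$g_{a,i}g_{a,j}-\eta^0=g_{a,i}g_{a,j}\big(\mathbf 1_{\mathcal A^c}+\beta_MD_a^{-2}\mathbf 1_{\mathcal A}\big).$$
The first term tends to zero in $L^2$ as $M\to\infty$. If $q\ge5$, then $\mathbb E_0D_a^{-2}=1/(q-2)$ and $\mathbb E_0D_a^{-4}=1/((q-2)(q-4))$, so $\beta_M\to q-4$. If $q=4$, the squared norm of the second term is at most $(\mathbb E_0D_a^{-2})^2/\mathbb E_0[D_a^{-4}\mathbf 1_M]$, which tends to zero. This proves (b). □

*Proof of Theorem 1.* Put $r_a=g_{a,i}g_{a,j}-\eta_a$. By Lemma A-5(a), $\mathbb E[\hat K_{ij}S_n]=\mathbb E[\hat K_{ij}\sum_{a=1}^nr_a]$. Lemma A-2 and the Cauchy–Schwarz inequality give
$$e_{ij}\le\lim_n\frac1n\mathbb E\Big(\sum_{a=1}^nr_a\Big)^2=\sum_{|a|\le2m-2}\mathbb E[r_0r_a].$$
The right side depends on neither the kernel nor the stride. By Lemma A-5(b), the $r_a$ converge in $L^2$ to independent centered variables of variance $(q-4)/(q-2)$. □

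### 6.2. The Residual Kernel

Fix one window. We now write $g=g_a$, with coordinates $g_l$, and $h_t=g_{a-t}$. For $0\le t<m$, let
$$d_t\triangleq\min_{\zeta\in\mathbb R^t}\sum_{l=1}^p\lambda_l\Big(g_l-\sum_{b\le t}\zeta_bh_{b,l}\Big)^2,\qquad w\triangleq\prod_{t=0}^{m-1}d_t^{-1/m},\qquad\bar w\triangleq e^{\mathbb E\log w}.\tag{A-2}$$
Thus $d_t$ is the squared distance from $y_a$ to the span of its $t$ predecessors, and
$$\Psi_{ij}=\sqrt{\lambda_i\lambda_j}\,g_ig_jw.$$
Each $d_t$ is a ratio of Gram determinants, which are nonzero polynomials in Gaussian variables. Hence $\log d_t$ has all moments.

#### 6.2.1. Proof of Theorem 2

**Lemma A-6.** *Let $0<r<m/2$ and $M_\alpha=\mathbb E|Z|^{-2\alpha}$. Then*
$$\|w/\bar w\|_{L^r}\le4m^3M_{r/m}^{2m/r}<\infty.$$
*If $r\le m/4$, the bound is at most $Cm^3$.*

*Proof.* Put $\alpha=r/m<1/2$ and $\Lambda_t=\sum_{l>t}\lambda_l$. Apply Lemma A-1 to the matrix $[h_1,\dots,h_t]$, adding $t$ as a second index. With $\lambda_{p+1}=0$, summation by parts in (A-2) gives
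$$d_t\ge\sum_l(\lambda_l-\lambda_{l+1})\rho_{l,t}=\sum_{l>t}\lambda_l\beta_{l,t}(g_l-\hat g_{l,t})^2.$$

Keep only the indices in $I_t=\{t<l\le p:l\equiv t+1\bmod m\}$. These sets are nonempty and pairwise disjoint. Since the eigenvalues decrease, $\sum_{l\in I_t}\lambda_l\ge\Lambda_t/m$. By Jensen's inequality, $w^r\prod_t(\Lambda_t/m)^\alpha$ is at most a deterministic convex combination of products
$$\prod_t\beta_{l_t,t}^{-\alpha}\,|g_{l_t}-\hat g_{l_t,t}|^{-2\alpha},\qquad l_t\in I_t.\tag{A-3}$$

Condition on the $h_b$ and integrate the coordinates of $g$ in decreasing order. The indices $l_t$ are distinct, and $\hat g_{l,t}$ involves only earlier coordinates. Since $\mathbb E|Z-z|^{-2\alpha}\le M_\alpha$ for every $z$, this integration contributes at most $M_\alpha^m$.

Next, the variables $\beta_{l_t,t}$ are independent. Let $l=l_t$ be the smallest of the indices, and apply an independent Haar orthogonal matrix to the first $l$ coordinates of all the $h_b$. This preserves their law and leaves every $\beta$ with a larger first index unchanged. It turns $\beta_{l,t}$ into the squared distance from a uniform unit vector in $\mathbb R^l$ to a fixed $t$-dimensional subspace. So $\beta_{l,t}$ is independent of the others and has law $\operatorname{Beta}((l-t)/2,t/2)$, read as the constant $1$ when $t=0$. Repeat with the next index.

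This law is stochastically smallest at $l=t+1$. Therefore
$$\mathbb E\beta_{l,t}^{-\alpha}\le\frac{M_\alpha}{\mathbb E(\chi_{t+1}^2)^{-\alpha}}\le M_\alpha m^\alpha.$$
Each product (A-3) thus has mean at most $M_\alpha^{2m}m^r$, and
$$\|w\|_{L^r}\le m^2M_\alpha^{2/\alpha}\prod_t\Lambda_t^{-1/m}.\tag{A-4}$$

To bound $\bar w$ from below, choose $\zeta$ in (A-2) to fit the first $t$ coordinates exactly. Given those coordinates, the resulting sum has mean $\Lambda_t(1+\|\zeta\|_2^2)$. The vector $(\zeta,-1)$ spans the null space of a $t\times(t+1)$ Gaussian matrix, so $(1+\|\zeta\|_2^2)^{-1}\sim\operatorname{Beta}(1/2,t/2)$. By Jensen's inequality,
$$\mathbb E\log d_t\le\log\Lambda_t+\mathbb E\log\chi_{t+1}^2-\mathbb E\log\chi_1^2\le\log(4m\Lambda_t).$$
Hence $\bar w\ge(4m)^{-1}\prod_t\Lambda_t^{-1/m}$, and (A-4) gives the first claim. The second holds because $M_\alpha^{1/\alpha}$ increases with $\alpha$. □

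**Lemma A-7.** *If $i<j$, then $\kappa_i-\kappa_j\ge\bar w(\lambda_i-\lambda_j)/(15m)$.*

*Proof.* Put $\theta=\lambda_j/\lambda_i$ and $\varrho=g_j^2/(g_i^2+g_j^2)$. Define $d_t'$ and $w'$ by exchanging $\lambda_i$ and $\lambda_j$ in (A-2), keeping the Gaussian vectors fixed. Every new coefficient is at least $\theta$ times the old one, so $d_t'\ge\theta d_t$.

For $t=0$ we can say more. With $R=\sum_{l\ne i,j}\lambda_lg_l^2$,
$$d_0'-\theta d_0=(\lambda_i-\theta\lambda_j)g_j^2+(1-\theta)R\ge(1-\theta)(\lambda_ig_j^2+R)\ge(1-\theta)\varrho\,d_0.$$
It follows that
$$\theta w'\le w\Big(\frac{\theta}{\theta+(1-\theta)\varrho}\Big)^{1/m}\le w\big(1-(1-\theta)\varrho\big)^{1/m}\le w\Big(1-\frac{(1-\theta)\varrho}{m}\Big).$$
Exchanging coordinates $i$ and $j$ of all the Gaussian vectors shows that $\kappa_j=\lambda_i\mathbb E[g_i^2\theta w']$. Since $\kappa_i=\lambda_i\mathbb E[g_i^2w]$,
$$\kappa_i-\kappa_j\ge\frac{\lambda_i-\lambda_j}{m}\,\mathbb E[g_i^2\varrho w].$$
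Finally, Jensen's inequality gives
$$\mathbb E[g_i^2\varrho w]\ge\bar w\exp(2\mathbb E\log\chi_1^2-\mathbb E\log\chi_2^2)=\bar we^{-\gamma_0}/8>\bar w/15,$$
where $\gamma_0$ is Euler's constant. □

*Proof of Theorem 2.* The gap bound is Lemma A-7. Since $m\ge5$, Lemma A-6 applies with $r=9/4$. Hölder's inequality gives
$$\|g_ig_jw\|_{L^2}\le\|g_ig_j\|_{L^{18}}\|w\|_{L^{9/4}}\le C_m\bar w.$$
For $i\ne j$, the entries $\Psi_{ij}$ are centered and independent on disjoint windows. Hence $\lim_nn\mathbb E\hat K_{ij}^2\le2m\,\mathbb E\Psi_{ij}^2$, and $e_{ij}\ge c_m$ follows. □

#### 6.2.2. Proof of Theorem 3

Write $d_t=g^\top A_tg$. The matrix $A_t\succeq0$ has rank $p-t$ and is measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $h_1,\dots,h_t$. Put
$$N_t=N_{\nu(A_t)},\qquad N=\frac1m\sum_{t=0}^{m-1}N_t,\qquad L=1+\log m.$$
The next lemma shows that removing random directions spreads out the Kendall's tau matrix on average, whatever the spectrum.

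**Lemma A-8.** *For $0\le u\le t<m$, we have $\mathbb E[N_t\mid\mathcal F_u]\preceq I/(t-u+1)$.*

*Proof.* Condition on $\mathcal F_u$ throughout. Put $b=t-u+1$ and $Y=[h_{u+1},\dots,h_t,g]$, a $p\times b$ Gaussian matrix. Minimizing first over $\zeta_1,\dots,\zeta_u$ in (A-2) and then taking a Schur complement gives
$$\log d_t=\log\det(Y^\top A_uY)-(\text{a term not involving }g).$$
By reflection symmetry, $\mathbb EN_t$ is diagonal in an orthonormal eigenbasis of $A_u$. Let $v$ belong to this basis, and put $R=\|Y^\top v\|_2^2\sim\chi_b^2$. Parts (a) and (b) of Lemma A-3, and then exchangeability of the columns of $Y$, give
$$2v^\top(\mathbb EN_t)v=\mathbb E\big[((v^\top g)^2-1)\log d_t\big]=\frac1b\,\mathbb E\big[(R-b)\log\det(Y^\top A_uY)\big].$$
The eigenvector $v$ contributes a term of rank at most one to $Y^\top A_uY$. So the determinant equals $\alpha_0+\alpha_1R$, where $\alpha_0,\alpha_1\ge0$ are independent of $R$. Integration by parts yields
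$$\mathbb E[(R-b)\log(\alpha_0+\alpha_1R)]=2\,\mathbb E\frac{\alpha_1R}{\alpha_0+\alpha_1R}\le2.\qquad\square$$

**Lemma A-9.** *For all $i,j$ and integers $r\ge1$,*
$$\|N_{ij}\|_{L^2}\le\frac{2L}m,\qquad\big\|\,\|N\|_F^2\big\|_{L^r}\le\frac{2rL}m.$$

*Proof.* Let $P\succeq0$ be $\mathcal F_u$-measurable with trace one, and put $a_t=\operatorname{tr}(PN_t)\ge0$ for $t\ge u$. Lemma A-8 gives $\mathbb E[\sum_{t'\ge t}a_{t'}\mid\mathcal F_t]\le L$. Conditioning successively from the last index,
$$\mathbb E\Big(\sum_{t\ge u}a_t\Big)^r\le r!\sum_{u\le t_1\le\dots\le t_r}\mathbb E[a_{t_1}\cdots a_{t_r}]\le r!\,L^r.$$
For the first bound, take $u=0$, let $P$ be a coordinate projector, and use $|N_{ij}|\le(N_{ii}+N_{jj})/2$. For the second, take $P=N_u$ and use $\|N\|_F^2\le2m^{-2}\sum_u\sum_{t\ge u}\operatorname{tr}(N_uN_t)$. □

**Lemma A-10.** *Let $m\ge32$, $i\ne j$ and $\Delta=g_ig_j(w/\bar w-1)$. Write $\mathbb E_g$ for expectation over $g$ alone. Then*
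$$\mathbb E\Delta^2\le\frac{CL}m,\qquad\mathbb E(\mathbb E_g\Delta)^2\le\frac{CL^2}{m^2}.$$

*Proof.* Put $\mu_t=\mathbb E_g\log d_t$. By Lemma A-3(a), $w/\bar w=e^{-F}$, where
$$F=\Phi_\nu(g)+\Xi,\qquad\nu=\frac1m\sum_t\nu(A_t),\qquad\Xi=\frac1m\sum_t(\mu_t-\mathbb E\mu_t).$$
Note that $N_\nu=N$.

We first bound $\Xi$. Let $H=[h_1,\dots,h_m]$, which includes one extra Gaussian vector. Gram–Schmidt gives $\det(H^\top\Sigma H)=\prod_th_{t+1}^\top A_th_{t+1}$, so
$$\sum_t\mu_t=\log\det(H^\top\Sigma H)-\sum_t\big(\log h_{t+1}^\top A_th_{t+1}-\mu_t\big).$$
The last sum consists of martingale differences with $L^r$ norms at most $C_r$, by parts (a) and (d) of Lemma A-3. The determinant is a positive semidefinite quadratic form in each column of $H$. The same lemma and conditional Jensen therefore bound the Doob martingale differences of its logarithm by $C_r$ in $L^r$. Theorem A-2 gives
$$\|\Xi\|_{L^r}\le C_r/\sqrt m.\tag{A-5}$$

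Lemma A-3(d), Lemma A-9 and $\|N\|_2\le\|N\|_F$ now yield $\|F\|_{L^r}\le C_r(L/m)^{1/4}$. Taking a large fixed $r$ shows that $\mathbb P[|F|>1]\le Cm^{-20}$. Lemma A-6 gives $\|e^{-F}\|_{L^8}\le Cm^3$. By Hölder's inequality with exponents $8,8,4$,
$$\big\|g_ig_j(e^{-F}+1+|F|)\mathbf 1_{|F|>1}\big\|_{L^2}\le Cm^{-2}.\tag{A-6}$$

Put $V=\mathbb E_g[(1+g_i^4+g_j^4)F^2]$. Lemma A-3(c) gives
$$V\le C(\|N\|_F^2+N_{ii}+N_{jj}+\Xi^2),$$
so $\|V\|_{L^2}\le CL/m$ by Lemma A-9 and (A-5).

On $|F|\le1$ we have $|e^{-F}-1|\le2|F|$. Together with (A-6), this gives $\mathbb E\Delta^2\le4\,\mathbb EV+Cm^{-4}$, which is the first claim. On the same event, $|e^{-F}-1+F|\le F^2$. Also $\mathbb E_g[g_ig_jF]=2N_{ij}$ by Lemma A-3(b). Hence
$$\|\mathbb E_g\Delta\|_{L^2}\le2\|N_{ij}\|_{L^2}+\|V\|_{L^2}+Cm^{-2}\le CL/m.\qquad\square$$

*Proof of Theorem 3.* By enlarging $C$ we may assume $m\ge32$. Let $\Delta_a$ be the variable of Lemma A-10 for the window ending at $a$. Then $\hat K_{ij}$ is a positive multiple of
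$$\sum_{a=m}^ng_{a,i}g_{a,j}+\sum_{a=m}^n\Delta_a.$$
Let $\Delta_a'$ be the conditional mean of $\Delta_a$ given $(g_b)_{b<a}$. The variables $\Delta_a-\Delta_a'$ are martingale differences. The variables $\Delta_a'$ are centered, by reflecting coordinate $i$, and are independent at lags of $m$ or more. Therefore
$$\frac1n\mathbb E\Big(\sum_a\Delta_a\Big)^2\le2\,\mathbb E\Delta^2+4m\,\mathbb E(\mathbb E_g\Delta)^2\le\frac{CL^2}m.$$
The squared $L^2$ distance from $S_n/\sqrt n$ to the line spanned by $\hat K_{ij}$ is thus at most $CL^2/m+o(1)$. This squared distance equals one minus their squared correlation. Lemmas A-2 and A-7 complete the proof. □

### 6.3. The One-Pass Algorithm

#### 6.3.1. Proof of Theorem 4

*Proof.* Constants in this proof may depend on $\Sigma$, $p$ and $m$. Write $K=\operatorname{diag}(K_1,K_2)$, with $K_1$ of size $k$. By Theorem 2, the $\kappa_i$ are nonincreasing and $\kappa_k>\kappa_{k+1}\ge0$.

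Let $K+E_\tau$ be the average of the kernel over block $\tau$. Finite dependence gives $\mathbb E\|E_\tau\|_F^2=O(1/B)$. Since $T/B\to0$, we have $\max_\tau\|E_\tau\|_2\to0$ in probability.

Represent the range of $Q_\tau$ as that of $\binom{I}{X_\tau}$, which is almost surely possible at $\tau=0$. In terms of the blocks of $E_\tau$, the iteration reads
$$X_{\tau+1}(K_1+E_{\tau,11}+E_{\tau,12}X_\tau)=K_2X_\tau+E_{\tau,21}+E_{\tau,22}X_\tau.\tag{A-7}$$
Fix $R\ge1$. For sufficiently small $\delta$, consider the event that $\|X_0\|_2\le R$ and $\max_\tau\|E_\tau\|_2\le\delta$. On this event, induction in (A-7) shows that every $X_\tau$ is defined, that $\|X_\tau\|_2\le R$, and that
$$\|X_{\tau+1}\|_2\le\rho\|X_\tau\|_2+O(\|E_\tau\|_2),\qquad\rho=\frac{\kappa_{k+1}+\delta}{\kappa_k-\delta(1+R)}<1.$$
Restricted to this event, $\|X_\tau\|_2^2$ has mean $O(1/B)$ uniformly in $\tau\ge T_0$. The limiting probability of the event tends to one as $R\to\infty$.

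Average (A-7) over $T_0\le\tau<T$, and denote averages by bars. We obtain
$$\bar XK_1-K_2\bar X=\bar E_{21}+O_P\Big(\frac1{T\sqrt B}+\frac1B\Big)=\bar E_{21}+o_P(n^{-1/2}).$$
Furthermore,
$$Q_\tau Q_\tau^\top=\begin{pmatrix}I&X_\tau^\top\\X_\tau&0\end{pmatrix}+O(\|X_\tau\|_2^2).$$
Averaging this identity and multiplying by $\binom I{X_{T_0}}$ shows that the range of $\hat Q$ is that of $\binom I{\bar X}+O_P(1/B)$. Consequently,
$$(\hat Q\hat Q^\top)_{ji}=\frac{\bar E_{ji}}{\kappa_i-\kappa_j}+o_P(n^{-1/2}),\qquad i\le k<j.$$
The matrix $\bar E$ averages $(1-o(1))n$ consecutive terms of a centered, stationary, finitely dependent and square-integrable sequence. The central limit theorem for such sequences gives joint normality. Distinct entries $\bar E_{ji}$ with $i\le k<j$ are uncorrelated by reflection symmetry, and the variances follow from the definition of $e_{ij}$. □
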